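# Finding the Local Non-Global Minimizer of the Trust Region Subproblem by Restarting at the Antipode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Vaisbourd showed that simple first-order methods solve the trust region subproblem globally when they are suitably initialized. The problem may have one more local minimizer, which is needed when constraints are added and is usually computed by eigenvalue methods. We ask whether a starting point can select this minimizer too, and show that the negative of the global minimizer does. From that point, the projected gradient method with a constant step-size at most $1/L$, where $L$ is the Lipschitz constant of the gradient, converges to the local non-global minimizer whenever one exists. The convergence is linear from the first iteration, with dimension-free constants and with the local contraction factor of the method as its ratio. The same bounds hold if a run from the origin is negated once, at any time after an explicit number of steps. We also give a sharp radius around the antipode within which convergence persists. The conclusion can fail for every step-size in $(1/L,2/L)$ and for the conditional gradient method.

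## 1 Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, and $b\in\mathbb R^n$, the *trust region subproblem* is

$$\min\{q(x):=x^TAx-2b^Tx\ :\ x\in B\},\qquad B:=\{x\in\mathbb R^n:\|x\|\le1\}.\tag{TRS}$$

Martínez [9] proved that, apart from its optimal solutions, (TRS) has at most one local minimizer. We call it the *local non-global minimizer* (LNGM). Its characterization was completed in [8, 16], and it has the second best value among the stationary points [15]. It matters because an additional constraint may cut off the optimal solution and leave the LNGM as the best feasible point. For this reason it is computed by algorithms for (TRS) with linear constraints [3, 6, 12, 13].

The available methods for finding the LNGM are spectral. The root-finding scheme of [9] uses the two smallest eigenvalues of $A$ and a sequence of indefinite linear systems. Fortin [5] developed an eigenvalue-based method for large sparse instances. Building on [1], Salahi, Taati and Wolkowicz [13] obtained the LNGM from a generalized eigenvalue problem. Rontsis, Goulart and Nakatsukasa [12] detect and compute it from the two rightmost eigenpairs of a nonsymmetric matrix of order $2n$, found by the Arnoldi method.

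For the optimal solution, no eigenvalue computation is needed. Beck and Vaisbourd [2] introduced the first-order conic methods, which include the projected gradient (PG) and conditional gradient (CG) methods. They proved that, for any such method, one of two runs reaches an optimal solution with probability one: a run from the origin or a run from a random point. Carmon and Duchi [4] analyzed gradient descent from a similar viewpoint, with rates for the cubic-regularized problem. Local rates for PG were found in [7], and a Riemannian version of the double start appears in [10]. In this literature the LNGM is something to avoid. Song, Xia and Zheng [14], for example, double the dimension in order to remove it.

We ask the opposite question: *is there an easily computed starting point from which a simple first-order method must converge to the LNGM?* A random point will not do, since its probability of success can be exponentially small in $n$ (Example 4.8). Our answer is the antipode $-x^*$ of the optimal solution $x^*$. For PG with a constant step-size $t\le1/L$, where $L=2\|A\|_2$, we prove the following.

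- If an LNGM $z$ exists, PG converges to it from $-x^*$, and from every feasible point within distance less than $1-R$ of $-x^*$. Here $R<1$ is the trust region radius at which the LNGM disappears, and the distance $1-R$ cannot be increased in general (Theorem 4.2).
- From $-x^*$, the iterates satisfy $\|x^k-z\|\le2\kappa^{1/4}(1-1/\kappa)^k$, where $1-1/\kappa$ is the local contraction factor of PG at $z$ (Theorem 4.4). This remains true if $x^*$ is replaced by any sufficiently late iterate of the run from the origin (Theorem 4.5).
- If there is no LNGM, the run from $-x^*$ returns to $x^*$, under explicit genericity assumptions (Theorem 4.6).
- For every instance, $x^*$ and the limit of the run from $-x^*$ together meet every connected component of the set of local minimizers (Theorem 4.9).

We know of no earlier initialization that guarantees convergence of a descent method to the LNGM, and of no earlier global rate for such a method. In contrast to the results of [2], ours do not hold for all first-order conic methods: longer PG steps and the CG method can fail (Theorem 4.7).

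Following the iterates in the eigenbasis of $A$ and finding a set that they cannot leave is the approach of [2, 4], where the set is given by sign conditions. Here the set compares the sizes of the coordinates with those of $z$. Negating a stationary point also occurs in the restart rules of [8, 11], where it serves to lower the objective value at a non-optimal point. We apply it to the optimal point, where it cannot lower the value.

Section 2 collects the required background. Section 3 defines a family of sets that contain $-x^*$ and no stationary point other than $z$. Section 4 shows that PG stays in these sets and derives the results listed above.

**Notation.** The eigenvalues of $A$ are $d_1\le\dots\le d_n$, with orthonormal eigenvectors $u_1,\dots,u_n$. Coordinates always refer to this basis: $x_i=u_i^Tx$ and $x'=(x_2,\dots,x_n)$. The basis is used only in the analysis. Superscripts count iterations, and $\|\cdot\|$ is the Euclidean norm.

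## 2 Mathematical Preliminaries

### 2.1 Stationarity and Optimality

A point $\bar x\in B$ is stationary for (TRS) if and only if there is a multiplier $\bar\lambda\ge0$, necessarily unique, with

$$(A+\bar\lambda I)\bar x=b,\qquad \bar\lambda(1-\|\bar x\|^2)=0.\tag{2.1}$$

It is optimal if and only if, in addition, $\bar\lambda\ge-d_1$; see [2, Section 2]. If $\|\bar x\|=1$, expanding $q$ around $\bar x$ gives

$$q(x)-q(\bar x)=(x-\bar x)^T(A+\bar\lambda I)(x-\bar x)+\bar\lambda(1-\|x\|^2).\tag{2.2}$$

The *hard case* holds if $b$ is orthogonal to the eigenspace of $d_1$, and the *easy case* holds otherwise. In the easy case we choose $u_1$ so that $b_1>0$. The optimal solution $x^*$ is then unique, its multiplier satisfies $\lambda^*>-d_1$, and $x_1^*>0$.

### 2.2 The Local Non-Global Minimizer

Suppose that $d_1<\min\{0,d_2\}$ and $b_1>0$, and define

$$J:=(\max\{0,-d_2\},\,-d_1),\qquad z(\lambda):=(A+\lambda I)^{-1}b,\qquad \psi(\lambda):=\|z(\lambda)\|^2 .$$

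The function $\psi$ is strictly convex on $J$ and tends to infinity at the right endpoint. Also, $z_1(\lambda)<0$ on $J$.

**Theorem 2.1** ([9], [8, Proposition 3.5], [16, Theorem 3.1]). *An LNGM exists if and only if $d_1<\min\{0,d_2\}$, the easy case holds, and some $\mu\in J$ satisfies $\psi(\mu)=1$ and $\psi'(\mu)>0$. It is then unique and equals $z:=z(\mu)$.*

By convexity, such a $\mu$ exists exactly when the *critical radius*

$$R:=\inf_{\lambda\in J}\|z(\lambda)\|$$

is less than $1$. By scaling, the problem on a ball of radius $\Delta$ has an LNGM exactly when $\Delta>R$.

When the LNGM exists, we write $C:=A+\mu I$ and $c_i:=d_i+\mu$, so that $c_1<0<c_2$. We also put

$$\sigma:=\min\{v^TCv:\ z^Tv=0,\ \|v\|=1\}.$$

The number $\sigma$ is positive. Indeed, $\psi'(\mu)>0$ means that $\sum_{i\ge2}z_i^2/c_i<z_1^2/|c_1|$. A nonzero $v\perp z$ has $v'\ne0$, so the Cauchy–Schwarz inequality gives

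$$z_1^2v_1^2=\Big(\sum_{i\ge2}z_iv_i\Big)^2<\frac{z_1^2}{|c_1|}\sum_{i\ge2}c_iv_i^2,$$

which says that $v^TCv>0$.

### 2.3 First-Order Conic Methods

A *first-order conic method* (FOCM) [2] produces feasible points

$$x^{k+1}=\theta_1^kx^k-\theta_2^k\nabla q(x^k),\qquad \theta_1^k\in[0,1],\quad\theta_2^k\ge0,\quad(\theta_1^k,\theta_2^k)\ne(0,0),$$

such that $q(x^k)$ is nonincreasing and every limit point is stationary.

**Theorem 2.2** ([2, Theorems 4.4, 4.6 and 4.8]). *The sequence generated by an FOCM converges to a stationary point. The limit is optimal in each of the following situations:*

*(a) the easy case holds and $x^0=0$;*

*(b) the hard case holds, $b\neq0$, and $x^0$ is not orthogonal to the eigenspace of $d_1$.*

Write $\beta=2t$. The PG method with constant step-size $t>0$ is

$$\rho_kx^{k+1}=(I-\beta A)x^k+\beta b,\qquad \rho_k:=\max\{1,\|(I-\beta A)x^k+\beta b\|\}.\tag{2.3}$$

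At each step, either $\rho_k=1$ or $\|x^{k+1}\|=1$. **Except in Section 4.5, we assume that**

$$\beta d_n\le1 .\tag{2.4}$$

This holds for every $t\le1/L$.

Under (2.4), PG is an FOCM. To see this, let $g=b-Ax^k$ and $p=x^{k+1}-x^k$. The projection inequality gives $\beta g^Tp\ge\|p\|^2$, and so

$$q(x^{k+1})-q(x^k)=-2g^Tp+p^TAp\le-\|p\|^2/\beta .$$

The steps therefore tend to zero, and every limit point is a fixed point of the iteration, hence stationary.

We will also need the following variant of [2, Theorem 4.6].

**Lemma 2.3.** *Let $d_1<0<b_1$. If some iterate of an FOCM satisfies $x_1^k>b_1/d_1$, then the sequence converges to $x^*$.*

*Proof.* If $x_1^k>b_1/d_1$, then $b_1-d_1x_1^k>0$, and hence $x_1^{k+1}\ge\theta_1^kx_1^k\ge\min\{x_1^k,0\}$. By induction, the limit satisfies $\bar x_1\ge\min\{x_1^k,0\}>b_1/d_1$. A non-optimal stationary point has $0\le\bar\lambda<-d_1$, and thus $\bar x_1=b_1/(d_1+\bar\lambda)\le b_1/d_1$. The limit is therefore optimal. □

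## 3 A Family of Sets That Isolate the LNGM

Throughout this section we assume that the LNGM $z$ exists. Call $\lambda\in J$ *admissible* if $\psi(\lambda)<1$ or $\lambda=\mu$. Since $\psi>1$ on $(\mu,-d_1)$, every admissible $\lambda$ satisfies $\lambda\le\mu$. For such $\lambda$, put $\eta_\lambda:=1-\|z(\lambda)\|$ and

$$D_\lambda:=\{v+h\in\mathbb R^{n-1}:\ |v_i|\le|z_i(\lambda)|\ (i=2,\dots,n),\ \|h\|\le\eta_\lambda\},$$

$$S_\lambda:=\{x\in B:\ x_1=wz_1(\lambda)\ \text{ and }\ x'\in wD_\lambda\ \text{ for some }w\ge1\}.$$

The set $D_\lambda$ is compact, convex and contains $0$, and $S_\lambda$ is closed. The main case is $\lambda=\mu$, where $\eta_\mu=0$ and

$$S_\mu=\Big\{x\in B:\ \frac{x_1}{z_1}\ge1,\quad |x_i|\le\frac{x_1}{z_1}|z_i|\ \ (i\ge2)\Big\}.$$

Thus, measured in units of the coordinates of $z$, the first coordinate is at least one and dominates all the others. The remaining sets $S_\lambda$ will accommodate errors in $x^*$.

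**Lemma 3.1 (sufficient condition).** *If $\lambda$ is admissible and $\bar x\in S_\lambda$ is stationary, then $\bar x=z$.*

*Proof.* We have $b_1/(d_1+\bar\lambda)=\bar x_1\le b_1/(d_1+\lambda)<0$, so $\lambda\le\bar\lambda<-d_1$. In particular $\bar\lambda>0$, and (2.1) yields $\bar x=z(\bar\lambda)$ and $\psi(\bar\lambda)=1$. Now $\psi>1$ on $(\mu,-d_1)$, and by convexity $\psi<1$ on $[\lambda,\mu)$. Hence $\bar\lambda=\mu$. □

**Lemma 3.2 (position of the antipode).** *If $\lambda$ is admissible, then $S_\lambda$ contains every $x\in B$ with $\|x+x^*\|\le\eta_\lambda$. In particular, $-x^*\in S_\mu$.*

*Proof.* Since $-d_2<\lambda\le\mu<-d_1<\lambda^*$, we have

$$|x_i^*|\le|z_i|\le|z_i(\lambda)|\quad(i\ge2),\qquad |z_1(\lambda)|\le|z_1|.$$

Both $x^*$ and $z$ are unit vectors, so the first inequality gives $x_1^*\ge|z_1|$. Moreover,

$$1=\|z\|\le\|(z_1,z'(\lambda))\|\le\|z(\lambda)\|+|z_1|-|z_1(\lambda)|,$$

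that is, $|z_1|-|z_1(\lambda)|\ge\eta_\lambda$. Consequently $-x_1\ge x_1^*-\eta_\lambda\ge|z_1(\lambda)|$, so $w:=x_1/z_1(\lambda)\ge1$. Finally, $x'=-(x^*)'+(x+x^*)'$ belongs to $D_\lambda$, and $D_\lambda\subseteq wD_\lambda$. □

The matrix $C$ is indefinite. Nevertheless, the curvature bound $\sigma$, which is defined on the tangent space at $z$, holds on a whole cap of the ball.

**Lemma 3.3.** *If $x\in B$ and $x_1\le z_1$, then $e=x-z$ satisfies $e^TCe\ge\sigma\|e\|^2$. In particular, this holds on $S_\mu$.*

*Proof.* We have $z^Te\le0$ and $z_1<0$, so $a:=z^Te/z_1\ge0$. The vector $v=e-au_1$ is orthogonal to $z$, and $v_1\le e_1\le0$. Since $c_1-\sigma<0$,

$$0\le v^T(C-\sigma I)v=e^T(C-\sigma I)e+(c_1-\sigma)(v_1^2-e_1^2)\le e^T(C-\sigma I)e.\qquad\square$$

## 4 The Antipodal Restart

### 4.1 Convergence to the LNGM

In Sections 4.1–4.3 we continue to assume that $z$ exists. For an admissible $\lambda$, let

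$$N:=\frac{I-\beta A}{1+\beta\lambda},\qquad r_k:=\frac{\rho_k}{1+\beta\lambda}.$$

Since $(I-N)z(\lambda)=\beta b/(1+\beta\lambda)$, the step (2.3) becomes

$$r_kx^{k+1}=Nx^k+(I-N)z(\lambda).\tag{4.1}$$

By (2.4) and $\lambda\in J$, the eigenvalues $\nu_i=(1-\beta d_i)/(1+\beta\lambda)$ of $N$ satisfy

$$\nu_1>1,\qquad 0\le\nu_i<1\quad(i\ge2).\tag{4.2}$$

Up to a common scaling, then, a step pushes the first coordinate away from $z_1(\lambda)$ and averages every other coordinate with $z_i(\lambda)$.

**Lemma 4.1 (invariance).** *If $\lambda$ is admissible and $x^k\in S_\lambda$, then $x^{k+1}\in S_\lambda$ and $r_k|x_1^{k+1}|\ge|x_1^k|$.*

*Proof.* Write $x_1^k=wz_1(\lambda)$ and $(x^k)'=w(v+h)$, with $w\ge1$ and with $v,h$ as in the definition of $D_\lambda$. Let $y=r_kx^{k+1}$. By (4.1),

$$y_1=\omega z_1(\lambda),\qquad \omega:=w+(\nu_1-1)(w-1)\ge w .$$

This proves the second assertion.

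For $i\ge2$ we have $y_i=[w\nu_iv_i+(1-\nu_i)z_i(\lambda)]+w\nu_ih_i$. By (4.2), the bracket has absolute value at most $w|z_i(\lambda)|$, and the vector $(w\nu_ih_i)_{i\ge2}$ has norm at most $w\eta_\lambda$. Thus $y'\in wD_\lambda\subseteq\omega D_\lambda$. With $w^+:=\omega/r_k$, we obtain

$$x_1^{k+1}=w^+z_1(\lambda),\qquad (x^{k+1})'\in w^+D_\lambda .$$

It remains to show that $w^+\ge1$. If $\rho_k=1$, then $r_k<1$ and $w^+\ge\omega\ge1$. Otherwise, the triangle inequality gives

$$1=\|x^{k+1}\|\le w^+(\|z(\lambda)\|+\eta_\lambda)=w^+ .\qquad\square$$

**Theorem 4.2 (convergence to the LNGM).** *Suppose that (TRS) has an LNGM $z$ and that (2.4) holds. Then PG converges to $z$ from $x^0=-x^*$, and more generally from every $x^0\in B$ with*

$$\|x^0+x^*\|<1-R .$$

*Proof.* By the definition of $R$, some $\lambda\in J$ satisfies $\|z(\lambda)\|<1-\|x^0+x^*\|$. This $\lambda$ is admissible, and $x^0\in S_\lambda$ by Lemma 3.2. By Lemma 4.1 the whole sequence lies in the closed set $S_\lambda$. It converges to a stationary point by Theorem 2.2, and this point is $z$ by Lemma 3.1. □

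**Remark 4.3.** The radius $1-R$ is attained. Let $d_2\ge0$ and $b=b_1u_1$ with $0<b_1<-d_1$. Then $x^*=u_1$ and $R=b_1/|d_1|$. The point $-Ru_1$ is stationary, differs from $z=-u_1$, and lies at distance $1-R$ from $-x^*$.

Note also that, for any instance with an LNGM, PG started at $-z$ converges to $x^*$ by Lemma 2.3. The antipodal restart therefore interchanges the two local minimizers.

### 4.2 Rate of Convergence

From now on $N$ and $r_k$ refer to $\lambda=\mu$. Put

$$\tau:=\frac{\beta}{1+\beta\mu},\qquad\kappa:=\frac1{\tau\sigma},$$

so that $N=I-\tau C$. Since $N\succeq0$, we have $\kappa\ge1$. For $t=1/L$, we have $1/\tau\le2\|A\|_2$ and $\kappa\le2\|A\|_2/\sigma$.

The derivative of the PG map at $z$ is $(I-zz^T)N$, whose spectral radius is $1-1/\kappa$. The next theorem shows that this local factor governs the entire run.

**Theorem 4.4 (global rates).** *Suppose that (TRS) has an LNGM $z$ and that (2.4) holds. Let $x^0\in S_\mu$, for example $x^0=-x^*$. Then for all $k\ge1$,*

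$$\|x^k-z\|\le\kappa^{1/4}\Big(1-\frac1\kappa\Big)^k\|x^0-z\|,\tag{4.3}$$

$$0\le q(x^k)-q(z)\le\frac{4+4\ln(1/|x_1^0|)}{\tau k}\le\frac{4+2\ln\kappa}{\tau k}.\tag{4.4}$$

*Proof.* Let $e^k=x^k-z$, $\delta_k=q(x^k)-q(z)$ and $\zeta=|x_1^0|$. All iterates lie in $S_\mu$. Hence Lemma 3.3 and (2.2) give

$$(e^k)^TNe^k\le(1-1/\kappa)\|e^k\|^2,\qquad \delta_k=(e^k)^TCe^k+\mu(1-\|x^k\|^2)\ge0.\tag{4.5}$$

*Step 1: the accumulated scaling.* Let $s_k=\prod_{j<k}r_j$, with $s_0=1$. By Lemma 4.1, $s_k|x_1^k|$ is nondecreasing. Since $|x_1^k|\le1$,

$$s_k\ge\zeta\ge|z_1|\ge\kappa^{-1/2},\tag{4.6}$$

where only the last inequality needs proof. It is clear if $|z_1|=1$. Otherwise, take $v=u_1-z_1z$. This vector is orthogonal to $z$ and satisfies $v_1=\|v\|^2=1-z_1^2$. By (4.2) and the definition of $\sigma$,

$$(1-z_1^2)^2\le v^TNv\le(1-1/\kappa)(1-z_1^2),$$

which gives $z_1^2\ge1/\kappa$.

*Step 2: a one-step identity.* By (4.1), $Ne^k=r_ke^{k+1}+(r_k-1)z$. We take the inner product with $2e^{k+1}$ and use $2z^Te^{k+1}=-\|e^{k+1}\|^2-(1-\|x^{k+1}\|^2)$. Either $\|x^{k+1}\|=1$, or $\rho_k=1$ and then $1-r_k=\tau\mu$. In both cases,

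$$2(e^{k+1})^TNe^k=(1+r_k)\|e^{k+1}\|^2+\tau\mu(1-\|x^{k+1}\|^2).\tag{4.7}$$

*Step 3: the linear rate.* As $N\succeq0$, the Cauchy–Schwarz inequality and (4.5) bound the left side of (4.7) by $2(1-1/\kappa)\|e^{k+1}\|\|e^k\|$. The right side is at least $2\sqrt{r_k}\|e^{k+1}\|^2$. Hence

$$\sqrt{r_k}\,\|e^{k+1}\|\le(1-1/\kappa)\|e^k\|.$$

Multiplying these inequalities and applying (4.6) proves (4.3).

*Step 4: the function values.* The left side of (4.7) is also at most

$$(e^{k+1})^TNe^{k+1}+(e^k)^TNe^k\le\|e^{k+1}\|^2-\tau(e^{k+1})^TCe^{k+1}+\|e^k\|^2 .$$

Thus $r_k\|e^{k+1}\|^2+\tau\delta_{k+1}\le\|e^k\|^2$. With $V_k=s_k\|e^k\|^2$, this reads

$$V_{k+1}\le V_k-\tau s_k\delta_{k+1}.$$

By (4.6) and $\|e^k\|\le2$, we have $s_k\ge\max\{\zeta,V_k/4\}$. The function

$$\Phi(V)=\int_0^V\frac{dv}{\max\{\zeta,v/4\}}$$

is increasing and concave, so

$$\Phi(V_{k+1})\le\Phi(V_k)+\Phi'(V_k)(V_{k+1}-V_k)\le\Phi(V_k)-\tau\delta_{k+1}.$$

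Since $\delta_k$ is nonincreasing, summation gives $\tau k\delta_k\le\Phi(V_0)\le\Phi(4)=4+4\ln(1/\zeta)$. Together with (4.6), this proves (4.4). □

The first upper bound in (4.4) does not involve $\sigma$, so it remains useful when the LNGM is almost degenerate.

### 4.3 Restarting after Finitely Many Steps

Theorem 4.2 guarantees convergence from an approximate antipode, however it was computed. If the approximation comes from PG started at the origin, the rates are retained as well.

**Theorem 4.5 (a single change of sign).** *Suppose that (TRS) has an LNGM $z$ and that (2.4) holds. Let $\{x^k\}$ be generated by PG from $x^0=0$, and let $\gamma=\tau|c_1|$. If $K\ge1$ and*

$$\gamma(1+\gamma)^{K-1}\ge1,$$

*then $-x^K\in S_\mu$. Hence PG restarted at $-x^K$ satisfies (4.3) and (4.4). For $t=1/L$, it suffices that*

$$K\ge1+\frac{4\|A\|_2}{b_1}\ln\frac{2\|A\|_2}{b_1}.$$

*Proof.* Let $s_k=\prod_{j<k}r_j$, $y^k=s_kx^k$ and $Y_k=y_1^k/|z_1|$. By (4.1),

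$$y^{k+1}=Ny^k+s_k(I-N)z .$$

Since $\nu_1=1+\gamma$ and $z_1<0$, we get $Y_{k+1}=(1+\gamma)Y_k+\gamma s_k$, with $Y_0=0$ and $s_0=1$. Thus $Y_k$ is increasing and $Y_K\ge\gamma(1+\gamma)^{K-1}\ge1$.

Let $m_k=\max\{1,Y_k\}$. We show by induction that

$$s_k\le m_k,\qquad|y_i^k|\le m_k|z_i|\quad(i\ge2).\tag{4.8}$$

This is clear for $k=0$. If it holds for $k$, then for $i\ge2$,

$$|y_i^{k+1}|\le(\nu_im_k+(1-\nu_i)s_k)|z_i|\le m_{k+1}|z_i| .$$

If $\rho_k=1$, then $s_{k+1}\le s_k\le m_{k+1}$. Otherwise $s_{k+1}=\|y^{k+1}\|\le m_{k+1}\|z\|=m_{k+1}$. This proves (4.8).

At $k=K$ we have $m_K=Y_K$. Therefore $w:=-x_1^K/z_1=Y_K/s_K\ge1$ and $|x_i^K|\le w|z_i|$ for $i\ge2$. This means that $-x^K\in S_\mu$.

Finally, $|z_1|\le1$ gives $b_1\le|c_1|<\|A\|_2$. For $t=1/L$ we thus have $\gamma\ge\gamma_0:=b_1/(2\|A\|_2)$ and $\gamma_0<1/2$. The last assertion follows from $\ln(1+\gamma_0)\ge\gamma_0/2$. □

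### 4.4 Instances without an LNGM

Generically, the restart also reveals whether an LNGM exists.

**Theorem 4.6 (return to the optimal solution).** *Suppose that $d_1<\min\{0,d_2\}$, $b_1b_2\ne0$, $R\neq1$, and (2.4) holds. Then PG started at $-x^*$ converges to $x^*$ if and only if (TRS) has no LNGM.*

*Proof.* If an LNGM exists, Theorem 4.2 shows that the limit is not $x^*$. Conversely, suppose that the limit $\bar x$ is not $x^*$, so that $0\le\bar\lambda<-d_1$. For $i=1,2$, let $\varphi_i^k=x_i^k/b_i$. By (2.3),

$$\rho_k\varphi_i^{k+1}=(1-\beta d_i)\varphi_i^k+\beta,\qquad\varphi_i^0=-\frac1{d_i+\lambda^*}.$$

Lemma 2.3 implies that $\varphi_1^k<0$ for all $k$. We have $\varphi_1^0\le\varphi_2^0$, and if $\varphi_1^k\le\varphi_2^k$, then

$$(1-\beta d_1)\varphi_1^k\le(1-\beta d_2)\varphi_1^k\le(1-\beta d_2)\varphi_2^k .$$

So $\varphi_1^k\le\varphi_2^k$ for all $k$.

Since $b_2\ne0$, we have $\bar\lambda\ne-d_2$, and in the limit $1/(d_1+\bar\lambda)\le1/(d_2+\bar\lambda)$. This is false when $\bar\lambda<-d_2$. Hence $\bar\lambda>-d_2$, so $\bar\lambda$ lies in the closure of $J$ and $\bar x=z(\bar\lambda)$. It follows that $R\le\|\bar x\|\le1$. As $R\ne1$, an LNGM exists. □

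The assumption $b_2\neq0$ cannot be dropped. For $A=\operatorname{diag}(-2,-3/2)$ and $b=(1,0)$, we have $R=2$, and $-x^*$ is itself a stationary point.

### 4.5 Other Methods and Other Starting Points

The origin leads every FOCM to the optimal solution in the easy case. The antipode is more selective. Recall from [2] that PG is an FOCM for every $t<2/L$. So is CG, given by

$$x^{k+1}=x^k+t_k(p^k-x^k),\qquad p^k=-\nabla q(x^k)/\|\nabla q(x^k)\|,$$

with either exact line search over $[0,1]$ or the adaptive rule

$$t_k=\min\Big\{1,\ \frac{\nabla q(x^k)^T(x^k-p^k)}{2\|A\|_2\|p^k-x^k\|^2}\Big\}.$$

**Theorem 4.7 (sharpness).** *For each of the following methods there is an instance with $n=2$ that has an LNGM, but on which the method converges from $-x^*$ to $x^*$:*

*(a) PG with $t=\alpha/L$, for any given $\alpha\in(1,2)$;*

*(b) CG with exact line search or with the adaptive rule.*

*Proof.* For $\xi\in(0,1/2]$ and $\varepsilon\in(0,1)$, let

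$$A=\operatorname{diag}(-\varepsilon,1),\qquad b=\tfrac1{\sqrt2}\big((1-\xi)\varepsilon,\ 1+\xi\varepsilon\big).$$

At $\mu=\xi\varepsilon$ we have $z(\mu)=(-1,1)/\sqrt2$ and

$$\psi'(\mu)=\frac1{(1-\xi)\varepsilon}-\frac1{1+\xi\varepsilon}>0,$$

so the LNGM exists. By Lemma 2.3, it suffices to show that the first iterate satisfies

$$x_1^1>b_1/d_1=-(1-\xi)/\sqrt2.\tag{4.9}$$

By Lemma 3.2, $x_1^*\ge1/\sqrt2$, so $\lambda^*=\varepsilon+b_1/x_1^*\le2\varepsilon$. Fix $\xi$ and let $\varepsilon\to0$. Then

$$x^0=-x^*\to-(1,1)/\sqrt2,\qquad b-Ax^0\to(0,\sqrt2).$$

(a) Here $\beta=\alpha$. Before projection, the first iterate tends to $(-1,2\alpha-1)/\sqrt2$, whose norm $M$ exceeds $1$. Thus $x_1^1\to-1/(\sqrt2M)$. If we choose $\xi<1-1/M$, then (4.9) holds for small $\varepsilon$.

(b) Take $\xi=1/2$. We have $p^0\to(0,1)$. The step-size $t_0$ tends to $2(\sqrt2-1)$ under exact line search and to $1/\sqrt2$ under the adaptive rule. Both limits exceed $1/2$. Since $x_1^1=(1-t_0)x_1^0+t_0p_1^0$, (4.9) again holds for small $\varepsilon$. □

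**Example 4.8 (other starting points).** In the instances above, $-b/\|b\|\to(0,-1)$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 2.3 shows that every FOCM started at $-b/\|b\|$ misses the LNGM.

For a random start, take $A=-u_1u_1^T$ and $b=u_1/2$ in $\mathbb R^n$. The LNGM is $-u_1$, and $\kappa=3$ for $t=1/L$. By Lemma 2.3, an FOCM can reach it only if $x_1^0\le-1/2$. Such feasible points satisfy $\|x^0+u_1/2\|^2\le3/4$. A start drawn uniformly from $B$ therefore succeeds with probability at most $(3/4)^{n/2}$.

### 4.6 A Method for All Local Minimizers

Adding one run to the double-start method of [2] gives the following scheme.

> **Antipodal Restart Method**
>
> (a) Compute an optimal solution $x^*$ of (TRS), for example by the double-start method.
>
> (b) Run PG from $-x^*$ with a step-size satisfying (2.4), and denote its limit by $\tilde x$.
>
> (c) Return $x^*$ and $\tilde x$.

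The next result needs no assumption on $A$ or $b$. In particular, it covers the hard case.

**Theorem 4.9.** *Every connected component of the set of local minimizers of (TRS) contains $x^*$ or $\tilde x$.*

*Proof.* If $d_1\ge0$, the problem is convex and its set of local minimizers is convex. If an LNGM exists, the local minimizers are $x^*$ and $z$, and $\tilde x=z$ by Theorem 4.2.

In the remaining case, $d_1<0$ and every local minimizer is optimal. Since $\lambda^*\ge-d_1>0$, identity (2.2) shows that the optimal set is

$$\{x:\ \|x\|=1,\ x-x^*\in\ker(A+\lambda^*I)\}.$$

This set is connected unless the kernel is the line spanned by $u_1$ and $x_1^*\ne0$. In that event $b_1=0$, the hard case holds, and there are exactly two optimal solutions, which differ in the sign of the first coordinate.

If $b=0$, the second one is $-x^*$, which is a fixed point of PG. If $b\neq0$, then $\tilde x$ is optimal by Theorem 2.2(b). Each step (2.3) multiplies the first coordinate by a positive number, so $\tilde x_1x_1^*\le0$. Hence $\tilde x$ is the second optimal solution. □

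**Remark 4.10 (additional constraints).** Let $F$ be a closed set that meets $B$. Then $q$ attains its minimum over $B\cap F$ at $x^*$, at $\tilde x$, or on $B\cap\partial F$.

Indeed, a minimizer in the interior of $F$ is a local minimizer of (TRS). Its component contains $x^*$ or $\tilde x$, and $q$ is constant on that component. If the component is not contained in $F$, it meets $\partial F$.

When $F$ is a half-space, the problem on $B\cap\partial F$ is trivial or is a trust region subproblem in dimension $n-1$. This reduction is the one used in [3, 6, 13]. By Theorem 4.9 and [2], every candidate it requires is, with probability one, the limit of one of five PG runs, and no eigenvalue problem has to be solved.
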